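# HOW OFTEN MUST THE SPACE OF HYPOTHESES CHANGE? A LOG* STAIRCASE FOR DYNAMIC IDENTIFICATION BY ENUMERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic identification by enumeration searches a list for the first hypothesis that agrees with the observations, and it may switch to a new list. This paper determines what such switches are worth on classes that a single list already identifies. Learners are deterministic, hypotheses are total functions, observations arrive in any order, and optimality refers to the worst case over classes. For $N\ge 2^k$ functions and $k$ switches, the optimal number of errors is exactly $k+\lfloor N/2^{k+1}\rfloor$. Infinite effective enumerations behave differently. With at most $(a+o(1))\log^* n$ switches on the $n$-th function, the best possible guarantee is $(2^{-\lfloor a\rfloor-1}+o(1))\,n$ errors. Hence $O(\log^* n)$ switches cannot guarantee sublinearly many errors. In contrast, $w(n)\log^* n$ switches do so for every unbounded nondecreasing recursive $w$. The lower bounds hold even for non-computable generators and rest on Ky Fan's combinatorial lemma.

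## KEYWORDS

Inductive inference, identification by enumeration, spaces of hypotheses, error bounds, iterated logarithm, Ky Fan's lemma

## 1. MOTIVATION

A learning assistant can burden its user in two ways. It can guess wrongly, and it can change the vocabulary in which it guesses. Arnold et al. (2017) introduce dynamic identification by enumeration, in which a generator supplies new spaces of hypotheses during the dialogue. Their postulate of conversational appropriateness allows only finitely many such changes. They prove that the resulting learning type NUM\* equals TOTAL and so properly contains NUM, the type of conventional identification by enumeration.

This gain in reach needs generators that fail on some dialogues. If a computable generator returns an effective enumeration of total functions on every dialogue, then all its enumerations can be merged into one. Every class it learns is therefore in NUM.

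For such a well-behaved generator, any advantage must lie in efficiency. So it is natural to ask how many wrong guesses a new space of hypotheses can save. The present paper answers this question.

## 2. ENUMERATION, VOTING, AND TOPOLOGY

Identification by enumeration (Gold, 1967) makes at most $n-1$ errors on the $n$-th function of its list. Bārzdiņš and Freivalds (1972) reduce this to $(1+o(1))\log n$ prediction errors by weighted voting. On $N$ functions, the halving algorithm makes at most $\lfloor\log N\rfloor$ errors (see also Littlestone, 1988). These methods compute a new hypothesis after every error, and they are not charged for doing so. Linear lower bounds are known when the learner must use indices of the given enumeration (see Freivalds et al., 1991). Here, a list may contain votes or any other total functions, in any order.

Related work restricts the admissible predictors (Hanneke et al., 2021), uses one fixed order of hypotheses for sample compression (Darnstädt et al., 2013), or orders the evidence instead of the hypotheses (Lu, 2026). The trade-off between errors and changes of the list does not seem to have been studied.

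The lower bounds below use the lemma of Fan (1952). The closest earlier result is Theorem B of Chase et al. (2024): if the nonempty subsets of an $N$-element set are colored so that disjoint sets get different colors, then some chain has $\lfloor N/2\rfloor+1$ colors, and this is sharp. The case $k=0$ of Proposition 1 below is essentially a translation of that theorem, and no novelty is claimed for it.

The alternation argument in Lemma 1 is that of the zig-zag theorem (Simonyi and Tardos, 2006). The use of two kinds of labels, one for sizes and one for colors, follows Matoušek (2004). What Lemma 1 adds is a chain that retains almost half of each of arbitrarily many prescribed groups. This lets an adversary keep candidates in reserve for lists that have not yet been generated.

## 3. QUESTIONS AND CONTRIBUTION

All answers concern deterministic learners, total hypotheses, arbitrary orders of observations, and the worst case over classes.

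**Question 1, on finite classes:** How many errors are unavoidable on $N$ functions when the list may be switched $k$ times?

For $N\ge 2^k$, the answer is $k+\lfloor N/2^{k+1}\rfloor$ (Proposition 1). Each new list is worth exactly one halving.

**Question 2, on infinite enumerations:** Does each switch still halve the errors on the $n$-th function?

It does not. A bounded number of switches gives no asymptotic improvement over the $n/2$ errors of the best fixed list. Each further factor of two costs $\log^* n$ switches, and a fraction of this price buys nothing. This is the main result (Propositions 2 and 3 and the Theorem in section 6.2).

**Question 3, on larger budgets:** When do the errors become sublinear?

For nondecreasing recursive $w$, a budget of $w(n)\log^* n$ switches suffices if and only if $w$ is unbounded (Proposition 4). For rational $0<\alpha<1$, a budget of $\alpha\log n$ switches gives $n^{1-\alpha+o(1)}$ errors, and the exponent is optimal (Proposition 5).

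## 4. ERRORS AND SWITCHES

### 4.1 Notions and Notations

Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$. Then $\log^* x$ is the least $t$ with $\mathrm{tow}(t)\ge x$. All intervals are intervals of integers. An *effective enumeration* is a sequence $f_1,f_2,\dots$ of total functions on $\mathbb N$ such that $f_n(x)$ is computable from $n$ and $x$.

An *observation* is a pair $(x,y)$ of natural numbers. A function $f$ *agrees* with it if $f(x)=y$, and is *refuted* by it otherwise. A *dialogue* is a finite sequence of observations with which some function agrees.

A *generator* $\gamma$ assigns to each dialogue $\sigma$ a list $\gamma(\sigma)=(h_0,h_1,\dots)$ of total functions. A finite list is understood to be repeated periodically. The generator is *recursive* if a program for an effective enumeration of $\gamma(\sigma)$ can be computed from $\sigma$. The *current hypothesis* at $\sigma$ is the first entry of $\gamma(\sigma)$ that agrees with $\sigma$. We call $\gamma$ a *generator for* a class if this entry exists whenever some member of the class agrees with $\sigma$.

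Let $\sigma'$ be $\sigma$ followed by one observation. This observation is an *error* if it refutes the current hypothesis at $\sigma$. It causes a *switch* if $\gamma(\sigma')\ne\gamma(\sigma)$. By $\mathrm{err}_\gamma(f)$ and $\mathrm{sw}_\gamma(f)$ we denote the suprema of the numbers of errors and of switches over all dialogues with which $f$ agrees.

Suppose both numbers are finite and the whole graph of $f$ is presented in some order. Then the list and the hypothesis stabilize, and the final hypothesis is $f$. Thus the generators constructed below are operationally, conversationally, and semantically appropriate in the sense of Arnold et al. (2017, section 9.3). They switch only at errors, so their errors coincide with their mind changes.

All lower bounds use the *digit functions*
$$u_n(x)=\lfloor x/2^n\rfloor \bmod 2\qquad(n\ge1).$$
For a finite set $X$ of positive integers, put $\langle X\rangle=\sum_{n\in X}2^n$. Then $u_n(\langle X\rangle)=1$ if and only if $n\in X$.

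Arnold et al. first call the generator after one observation. That convention does not affect the lower bounds, since a dialogue may start with $(0,0)$, with which every $u_n$ agrees.

### 4.2 Basic Results

For a finite nonempty set $V$ of indices, the *vote of $V$* maps $x$ to the least among the most frequent values $f_m(x)$, $m\in V$. If an observation refutes the vote, then $f_m$ agrees with this observation for at most $|V|/2$ indices $m\in V$. This is the halving principle.

Let $P$ be a set of $N\ge1$ elements. Consider the pairs $(A,B)\neq(\emptyset,\emptyset)$ of disjoint subsets of $P$, ordered by componentwise inclusion. We call $A$ and $B$ the *sides* of the pair.

**Fan's Lemma** (Fan, 1952; for this form see Alishahi et al., 2017, Lemma 1): *Let $\lambda$ label these pairs with nonzero integers so that $\lambda(B,A)=-\lambda(A,B)$ and no two comparable pairs have labels with sum zero. Then there is a chain of $N$ pairs whose labels have distinct absolute values and alternate in sign when sorted by absolute value.*

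## 5. WHAT A SINGLE SPACE OF HYPOTHESES CAN ACHIEVE

### 5.1 Balanced Chains

**Lemma 1:** *Let $P$ be finite and nonempty. Let $c$ assign a natural number, called a color, to every nonempty subset of $P$ so that*

*(i) $A\subseteq A'$ implies $c(A)\ge c(A')$, and*

*(ii) $A\cap B=\emptyset$ implies $c(A)\ne c(B)$.*

*Let $P_1,\dots,P_r$ be pairwise disjoint subsets of $P$, where $r\ge0$. Then there are $\ell\ge 0$ distinct elements $a_1,\dots,a_\ell\in P$ such that the sets $A_i=\{a_i,\dots,a_\ell\}$ satisfy*
$$c(P)<c(A_1)<\dots<c(A_\ell)$$
*and*
$$\ell\ge\left\lfloor\frac{|P|-r}{2}\right\rfloor,\qquad |A_1\cap P_j|\ge\frac{|P_j|}{2}-1\quad(1\le j\le r).\tag{1}$$
*For $\ell=0$, the condition on colors is void and $A_1=\emptyset$.*

**Proof:** Put $N=|P|$ and $c(\emptyset)=\infty$. Call a pair *heavy* if one of its sides contains more than half of some $P_j$, and *light* otherwise.

A heavy pair $(A,B)$ gets the label $\pm j$ for the least such $j$. The sign is positive if $A$ holds this majority. A light pair gets the label $\pm(r+1+\min\{c(A),c(B)\})$. The sign is positive if $c(A)<c(B)$. By (ii), the two colors differ. In both cases, exchanging the sides negates the label.

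Suppose that comparable pairs have opposite labels. Then both are heavy or both are light. The first side of either pair is disjoint from the second side of the other. So two disjoint sets each contain more than half of the same $P_j$, or two disjoint nonempty sets have the same color. Both are impossible.

Fan's Lemma gives a chain $z_1<\dots<z_N$. Put $z_0=(\emptyset,\emptyset)$, which is light. Each $z_i$ arises from $z_{i-1}$ by adding one element to one side, and $z_N$ covers $P$. Majorities persist along the chain. Hence there is $q$ such that $z_0,\dots,z_q$ are light and the later pairs are heavy.

*The heavy part.* Let $i>q$ and $j=|\lambda(z_i)|$. The element added to form $z_i$ lies in $P_j$. Otherwise $z_{i-1}$ would already have a majority in $P_j$ and, like $z_i$, none in an earlier group. Its label would then also have absolute value $j$, which is excluded.

Since the absolute values are distinct, the elements not covered by $z_q$ lie in pairwise different groups $P_j$. Thus $q\ge N-r$, and $z_q$ covers all but at most one element of each $P_j$. As $z_q$ is light, each of its sides contains at most $|P_j|/2$ elements of $P_j$. Each side therefore contains at least $|P_j|/2-1$ of them.

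*The light part.* If $q\le1$, one side of $z_q$ is empty and $\ell=0$ works. Let $q\ge2$. By (i), the absolute values of the labels do not increase along $z_1,\dots,z_q$. Being distinct, they strictly decrease. They are the $q$ largest absolute values in the chain, so the signs alternate along $z_1,\dots,z_q$.

From $z_{i-1}$ to $z_i$, where $1\le i\le q$, the minimum of the two colors strictly drops. Hence the color of the side receiving the new element strictly drops, and this side determines the sign. It follows that the sides receive elements in turn.

Let $B$ be the side of $z_q$ that received the last element, and let $A_1$ be the other side. Then $A_1$ has $\ell=\lfloor q/2\rfloor$ elements, and $c(P)\le c(B)<c(A_1)$. List its elements in reverse order of arrival as $a_1,\dots,a_\ell$. This gives $c(A_1)<\dots<c(A_\ell)$. □

### 5.2 Rounds of Errors

An *atom* is a finite nonempty set of positive integers. It is *alive* at a dialogue if $u_n$ agrees with the dialogue for every $n$ in the atom.

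**Lemma 2:** *Let $P$ be a finite nonempty family of pairwise disjoint atoms alive at $\sigma$, and let $W$ be their union. Let $P_1,\dots,P_r$ be pairwise disjoint subfamilies, and let $\gamma$ be a generator for $\{u_n:n\in W\}$. Then there are distinct atoms $a_1,\dots,a_\ell\in P$ satisfying (1) and a continuation of $\sigma$, divided into steps $1,2,\dots$, such that:*

*(a) every step consists of one or more observations, all of which are errors;*

*(b) after each observation of step $i$, all atoms in $A_i=\{a_i,\dots,a_\ell\}$ are alive;*

*(c) the continuation ends with the first switch or with the completion of step $\ell$, whichever comes first.*

We call such a continuation a *round*. It is empty if $\ell=0$.

**Proof:** For nonempty $A\subseteq P$, define the finite set of observations
$$D(A)=\{(\langle X\rangle,1):\textstyle\bigcup A\subseteq X\subseteq W\}\ \cup\ \{(\langle X\rangle,0):X\subseteq W\setminus\bigcup A\}.$$
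Every $u_n$ with $n\in\bigcup A$ agrees with $\sigma$ and with $D(A)$.

Place the functions $u_n$, $n\in W$, behind the whole list $\gamma(\sigma)$. In the resulting well-ordered list, let $c(A)$ be the position of the first entry that agrees with $\sigma$ and $D(A)$. Only finitely many positions occur, so Lemma 1 can be applied to their ranks.

Condition (i) holds because $A\subseteq A'$ implies $D(A)\supseteq D(A')$. For (ii), let $A$ and $B$ be disjoint and put $X=\bigcup A$. Then $(\langle X\rangle,1)\in D(A)$ and $(\langle X\rangle,0)\in D(B)$, so no entry agrees with both sets. Take $a_1,\dots,a_\ell$ from Lemma 1.

In step $i$, as long as some observation in $D(A_i)$ refutes the current hypothesis, present such an observation. Stop the round at once if a switch occurs.

All observations of steps $1,\dots,i$ belong to $D(A_i)$. This gives (b) and ensures that the current hypothesis exists. No observation is presented twice, so every step is finite.

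It remains to show that no step is empty. At $\sigma$, the current hypothesis has position at most $c(P)<c(A_1)$, so $D(A_1)$ refutes it. Now suppose that step $i<\ell$ has been completed without a switch. The current hypothesis agrees with $\sigma$ and $D(A_i)$, and each earlier entry is refuted by one of the two. Its position is therefore $c(A_i)<c(A_{i+1})$, and $D(A_{i+1})$ refutes it. □

### 5.3 Finite Classes

Put $F_{-1}(N)=N-1$. For $k\ge0$, put $F_k(1)=0$ and
$$F_k(N)=1+F_{k-1}(\lfloor N/2\rfloor)\qquad(N\ge2).$$
Induction on $k$ gives
$$F_k(N)\le F_k(N+1)\le F_k(N)+1\tag{2}$$
and, for $k\ge0$,
$$F_k(N)=\begin{cases}k+\lfloor N/2^{k+1}\rfloor&\text{if }N\ge2^k,\\ \lfloor\log N\rfloor&\text{otherwise.}\end{cases}$$

**Proposition 1:** *Let $N\ge1$ and $k\ge0$. Every class of $N$ total recursive functions has a recursive generator making at most $k$ switches and $F_k(N)$ errors on each member. Every generator for $N$ digit functions that makes at most $k$ switches on each of them makes at least $F_k(N)$ errors on one of them.*

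**Proof:** Both claims are trivial for $N=1$, so let $N\ge2$.

For the upper bound, list the vote of the unrefuted members, followed by these members. Generate this list anew after each of the first $k$ errors, provided that a member remains. The first error leaves at most $\lfloor N/2\rfloor$ members. If $k=0$, each further error removes one of them and the target is never removed, so at most $F_{-1}(\lfloor N/2\rfloor)$ errors follow. If $k>0$, at most $F_{k-1}(\lfloor N/2\rfloor)$ errors follow, by induction and (2).

For the lower bound, we prove a stronger statement by induction on $k$. If $N$ digit functions agree with $\sigma$, and at most $k$ further switches can occur on each of them, then $F_k(N)$ further errors can be forced on one of them.

Play a round with the $N$ singletons as atoms and $r=0$, so that $\ell\ge\lfloor N/2\rfloor$. If there is no switch, the round has at least $\ell$ errors, and (2) gives
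$$\ell\ge1+F_{k-1}(\ell)\ge F_k(N).$$
If a switch occurs in step $i$, then $k\ge1$, at least $i$ errors have occurred, and $\ell-i+1$ singletons are alive. By induction and (2), the total that can be forced is at least
$$i+F_{k-1}(\ell-i+1)\ge1+F_{k-1}(\ell)\ge F_k(N).\qquad\square$$

## 6. THE POWER OF SWITCHING ON INFINITE ENUMERATIONS

### 6.1 Voting Ahead

One list can hold many votes, each costing at most one error. Once the first $N$ functions are refuted, the learner can afford $o(N)$ additional errors. These pay for votes on indices up to an exponential in a power of $N$. The following construction uses this observation.

Fix an effective enumeration $f_1,f_2,\dots$. Partition the positive integers into *cells*. One cell is $\{1\}$. For each $i\ge0$, the interval $(2^i,2^{i+1}]$ is cut into $i+1$ consecutive cells whose lengths differ by at most one. The number $\beta(n)$ of cells meeting $[1,n]$ is $O(\log^2(2n))$, and their total length is $n+o(n)$.

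A *schedule* consists of recursive sequences of *thresholds* $N_1<N_2<\cdots$ and *horizons* $M_1\le M_2\le\cdots$. All of them are powers of two, and $M_t\ge N_t$. Put $N_0=0$. For a cell $I$, let $s(I)$ be the number of $t\ge1$ with $I\subseteq(N_t,M_t]$.

**Lemma 3:** *For every schedule there is a recursive generator $\gamma$ for $\{f_1,f_2,\dots\}$ such that, whenever $N_j<n\le N_{j+1}$, we have $\mathrm{sw}_\gamma(f_n)\le j$ and*
$$\mathrm{err}_\gamma(f_n)\le j\,(1+\beta(M_j))+1+\beta(n)+\sum_{I:\ \min I\le n}\frac{|I|}{2^{s(I)+1}}.\tag{3}$$
*The first term is zero for $j=0$.*

**Proof:** The generator works in phases $i=0,1,\dots$. Let phase $i$ begin at the dialogue $\sigma$, and let $V$ be the set of indices $m$ such that $f_m$ agrees with $\sigma$. Skipping the cells disjoint from $V$, it generates the following finite list:

1. the function that agrees with $\sigma$ and is zero elsewhere;
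2. for each cell $I\subseteq(N_i,N_{i+1}]$ in increasing order, the vote of $I\cap V$ followed by the functions $f_m$, $m\in I\cap V$;
3. for each cell $I\subseteq(N_{i+1},M_{i+1}]$, the vote of $I\cap V$.

Phase $i+1$ begins when all entries are refuted. This generator is recursive, and by item 1 the current hypothesis always exists.

Let the target be $f_n$. If phase $j$ is reached, its list contains $f_n$. So there are at most $j$ switches, and no entry behind $f_n$ in that list becomes current.

Each entry causes at most one error. The votes and the entries of item 1 therefore cause at most $1+\beta(M_j)$ errors in each phase before $j$, and at most $1+\beta(n)$ errors in phase $j$.

Every other error is caused by an entry $f_m$ from a cell $I$ with $\min I\le n$, say $I\subseteq(N_i,N_{i+1}]$. Before the first such entry from $I$ becomes current, the vote on $I$ in phase $i$ has been refuted. So has the vote on $I$ in phase $t-1$, for every $t$ counted by $s(I)$, since all these $t$ are at most $i$.

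Each of these $s(I)+1$ votes was refuted before the next one was formed. By the halving principle, at most $|I|/2^{s(I)+1}$ indices of $I$ are then unrefuted. This proves (3). □

### 6.2 Main Result

**Proposition 2:** *For every effective enumeration and every integer $p\ge0$, there is a recursive generator $\gamma$ for it with*
$$\mathrm{sw}_\gamma(f_n)\le p\log^* n\qquad\text{and}\qquad\mathrm{err}_\gamma(f_n)\le(2^{-p-1}+o(1))\,n.$$

**Proof:** For $p=0$, use one infinite list. For each cell $I$ in increasing order, it contains the vote of $I$ followed by the $f_m$, $m\in I$. A cell causes at most $1+|I|/2$ errors. The total on $f_n$ is at most $n/2+o(n)$.

For $p\ge1$, put $b_j=p+j$ for $1\le j\le p$, and $b_{j+p}=2^{b_j}$ for $j\ge1$. Since $b_p=2p<2^{p+1}=b_{p+1}$, the sequence is strictly increasing. Also $b_j\ge\mathrm{tow}(\lceil j/p\rceil)$. Apply Lemma 3 with
$$N_j=8^{b_j},\qquad M_j=8^{\sqrt[3]{N_j}}=N_{j+p}.$$

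If $j\ge1$ and $N_j<n$, then $j\le p\log^* n$. This bounds the switches. Moreover $\beta(M_j)=O(N_j^{2/3})=O(n^{2/3})$, so the terms of (3) outside the sum are $o(n)$.

A cell in $(N_i,N_{i+1}]$ with $i\ge p$ lies in $(N_t,M_t]$ for $t=i-p+1,\dots,i$. Hence $s(I)\ge p$ for all but finitely many cells, and the sum in (3) is at most $2^{-p-1}n+o(n)$. □

**Proposition 3:** *Let $p\ge1$ be an integer, and let $\gamma$ be any generator for the digit functions, recursive or not, with*
$$\limsup_{n\to\infty}\ \mathrm{err}_\gamma(u_n)/n<2^{-p}.$$
*Then there is a constant $C$ such that $\mathrm{sw}_\gamma(u_n)\ge p\log^* n-C$ for infinitely many $n$.*

**Proof:** We force $p$ switches by threatening too many errors on one block of indices. Meanwhile we keep whole blocks of much larger indices alive, so that the threat can be repeated.

*Blocks and reserves.* Choose an integer $K\ge2$ such that $(1-1/K)2^{-p}$ exceeds the given upper limit. The *blocks* are $B_i=(K^{i-1},K^i]$, of size $(1-1/K)K^i$. There is $i_0\ge1$ such that
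$$\mathrm{err}_\gamma(u_n)<\frac{|B_i|}{2^p}-2\qquad\text{for all }i>i_0\text{ and }n\in B_i.\tag{4}$$
For $t\ge1$, define
$$i_t=i_{t-1}+2^{pt}\,(K^{i_{t-1}}+3),\qquad G_t=\{B_i:\ i_{t-1}<i\le i_t\}.$$

Fix $R\ge1$. We construct a dialogue of $R$ *epochs*, each consisting of $p$ rounds. Until epoch $t$ begins, we maintain a reserve $H_t\subseteq G_t$ of alive blocks. Initially $H_t=G_t$.

*The rounds.* At the start of epoch $t$, choose a block $B\in H_t$ and let $L$ be the family of singletons $\{n\}$, $n\in B$. Each round of the epoch is obtained from Lemma 2 with the groups $L,H_{t+1},\dots,H_R$, and with their union as $P$. Thus a block in reserve counts as a single atom. If the round ends in step $i$, we replace every group by its intersection with $A_i$. All atoms retained are alive.

A round that ends in step $i$ has at least $i$ errors, and $A_i$ lacks $i-1$ atoms of $A_1$. By (1), a round with $e$ errors therefore reduces a group of size $g$ to size at least $g/2-1-e$. By induction, a group of initial size $g$ that has gone through $s$ rounds with $e$ errors in total has size at least
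$$\frac{g}{2^s}-2-e.\tag{5}$$
We now verify, in the order of the construction, that it can be carried out.

*Every round ends with a switch and leaves $L$ nonempty.* Consider round $s\le p$ of an epoch, and let $e$ be the number of errors in the earlier rounds of this epoch. As $L$ is nonempty, (4) gives $e<|B|/2^p-2$. By (1) and (5),
$$|A_1\cap L|\ \ge\ \frac12\left(\frac{|B|}{2^{s-1}}-2-e\right)-1\ \ge\ \frac{|B|}{2^p}-2-e\ >\ 0.$$
Let $m$ be the largest index with $a_m\in L$. Then $m\ge|A_1\cap L|$. If the round reached step $m$, the dialogue would contain at least $e+m\ge|B|/2^p-2$ errors while $a_m$ is alive. This contradicts (4). So the round ends with a switch before step $m$, and $a_m$ stays in $L$.

*The reserve $H_t$ is nonempty when epoch $t$ begins.* This is clear for $t=1$. For $t>1$, a singleton from a block of $G_{t-1}$ is alive at the end of epoch $t-1$. By (4), the entire dialogue so far has fewer than $K^{i_{t-1}}$ errors. The reserve has gone through $p(t-1)$ rounds, so (5) gives
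$$|H_t|\ge2^p\,(K^{i_{t-1}}+3)-2-K^{i_{t-1}}>0.$$

*Counting.* After epoch $R$, there have been $pR$ switches, and some $u_n$ with $K^{i_{R-1}}<n\le K^{i_R}$ agrees with the dialogue.

Since $t\le i_{t-1}$, there is a constant $d\ge 2$ with $i_t\le d^{\,i_{t-1}}$ for all $t\ge1$. Choose an integer $\Lambda\ge\log K$ with $2^\Lambda\ge\Lambda d$. Then $\Lambda i_t\le2^{\Lambda i_{t-1}}$ for all $t\ge1$, and $n\le2^{\Lambda i_R}$. Consequently
$$\log^* n\le R+1+\log^*(\Lambda i_0).$$
Thus $\mathrm{sw}_\gamma(u_n)\ge pR\ge p\log^* n-C$, where $C=p\,(1+\log^*(\Lambda i_0))$ does not depend on $R$. As $R$ grows, $n$ tends to infinity. □

For a generator for an enumeration $f_1,f_2,\dots$, call $\limsup_n\mathrm{err}_\gamma(f_n)/n$ its *error rate* and $\limsup_n\mathrm{sw}_\gamma(f_n)/\log^* n$ its *switch rate*. The two propositions determine the worst-case relation between these rates.

**Theorem:** *Let $a\ge0$ be real. Every effective enumeration has a recursive generator with switch rate at most $a$ and error rate at most $2^{-\lfloor a\rfloor-1}$. No generator for the digit functions with switch rate at most $a$ has a smaller error rate.*

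**Proof:** The first claim is Proposition 2 with $p=\lfloor a\rfloor$. By Proposition 3 with $p=\lfloor a\rfloor+1$, a smaller error rate forces a switch rate of at least $\lfloor a\rfloor+1>a$. □

### 6.3 Larger Budgets

**Proposition 4:** *Let $w:\mathbb N\to\mathbb N$ be recursive and nondecreasing. Then $w$ is unbounded if and only if every effective enumeration has a recursive generator with $\mathrm{sw}_\gamma(f_n)\le w(n)\log^* n$ and $\mathrm{err}_\gamma(f_n)=o(n)$.*

**Proof:** If $w$ is bounded, the Theorem excludes such a generator for the digit functions.

Let $w$ be unbounded. For $p\ge1$, let $S_p$ be the set of thresholds used in Proposition 2, and put
$$S=\{x:\ x\in S_p\text{ for some }p\ge1\text{ with }p^2\le w(x)\}.$$
This is an infinite recursive set of powers of eight, and it contains all but finitely many elements of each $S_p$. Use its elements as thresholds, with horizon $8^{\sqrt[3]x}$ for the threshold $x$.

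The number of thresholds below $n$ is at most
$$\sum_{p^2\le w(n)}p\log^* n\le w(n)\log^* n.$$
It is also at most $\log n$, so the terms of (3) outside the sum are $O(n^{2/3}\log n)$. For each $p$, the argument of Proposition 2 gives $s(I)\ge p$ for all but finitely many cells. Hence the sum is $o(n)$. □

**Proposition 5:** *Let $0<\alpha<1$ be rational. Every effective enumeration has a recursive generator with $\mathrm{sw}_\gamma(f_n)\le\alpha\log n$ and $\mathrm{err}_\gamma(f_n)\le n^{1-\alpha+o(1)}$. Every generator for the digit functions with $\mathrm{sw}_\gamma(u_n)\le\alpha\log n$ for all large $n$ has $\mathrm{err}_\gamma(u_n)\ge\lfloor n^{1-\alpha}/4\rfloor$ for infinitely many $n$.*

**Proof:** Apply Lemma 3 with $N_j=2^{\lceil j/\alpha\rceil}$ and $M_j=N_j^{\,j}\ge2^{j^2}$. If $N_j<n$, then $j\le\alpha\log n$. The terms of (3) outside the sum are polylogarithmic in $n$.

For $i\ge1$, a cell in $(N_i,N_{i+1}]$ lies in $(N_t,M_t]$ whenever $t\le i$ and $t^2\ge\lceil(i+1)/\alpha\rceil$. So $s(I)\ge i-O(\sqrt i)$, and the sum is at most
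$$N_1+\sum_{i=1}^{j}2^{\,i/\alpha-i+O(\sqrt i)}\le n^{1-\alpha+o(1)}.$$

For the lower bound, take a large $N$ and apply Proposition 1 to $u_{N+1},\dots,u_{2N}$ with $k=\lfloor\alpha\log(2N)\rfloor$. Some $n\in(N,2N]$ has
$$\mathrm{err}_\gamma(u_n)\ge\lfloor N/2^{k+1}\rfloor\ge\lfloor(2N)^{1-\alpha}/4\rfloor\ge\lfloor n^{1-\alpha}/4\rfloor.\qquad\square$$

Table 1. Optimal Worst-Case Guarantees for Effective Enumerations

| Switches on $f_n$ | Errors on $f_n$ |
|---|---|
| none, or any constant number | $(1/2+o(1))\,n$ |
| $a\log^* n$, for real $a\ge0$ | $(2^{-\lfloor a\rfloor-1}+o(1))\,n$ |
| $\alpha\log n$, for rational $0<\alpha<1$ | $n^{1-\alpha+o(1)}$ |

## 7. CONCLUSION

Dynamic identification by enumeration is superior to the conventional method even inside NUM, and the worst-case size of its advantage can be stated exactly. On a finite class, each new space of hypotheses is worth one halving. On an infinite enumeration, each halving of the error rate costs $\log^* n$ new spaces. By Proposition 5, logarithmically many errors on the digit functions require $(1-o(1))\log n$ switches for infinitely many $n$.

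The lower bounds assume a deterministic generator and a user who may choose the order of the observations, and particular classes may be much easier than the digit functions. Under these assumptions, no choice of total hypotheses and no amount of computing power improves the guarantees in Table 1.
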